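# The best large deviation rate in $L^1$ for estimating the pair density of uniformly ergodic Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stationary Markov chains on $\mathbb R^d$ that have a transition density and are uniformly ergodic in the sense of Deuschel and Stroock. For bandwidths with $h_n\to0$ and $nh_n^{2d}\to\infty$, Lei and Wu gave a variational formula for the $L^1$ large deviation rate of the kernel estimator of the density of $(X_0,X_1)$. We find the maximum of this rate over all such chains, at every error level. It is attained by independent data, it is computed from a $2\times2$ matrix, and no estimator that is consistent on this class of chains can exceed it. The kernel estimator of the transition density does strictly better: in the $L^1$ loss weighted by the estimated marginal, it has Louani's i.i.d. rate for every chain in the class. The main tool is a sharp Hoeffding-type inequality for $\sum V(X_{i-1},X_i)$, where the $X_i$ are i.i.d. and $0\le V\le1$.

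*Keywords:* Large deviations; Kernel density estimator; Transition density; Bahadur efficiency; Two-block factor; Spectral radius

## 1. Introduction

Let $(X_n)_{n\ge0}$ be a stationary Markov chain on $\mathbb R^d$, with transition kernel $P(x,dy)=p(x,y)\,dy$ and invariant law $\mu(dx)=f(x)\,dx$. We write $\Theta$ for the class of such kernels that satisfy the following condition of Deuschel and Stroock [7].

**H1.** For some integers $1\le l\le N$ and some $M\ge1$,
$$P^l(x,\cdot)\le \frac MN\sum_{k=1}^NP^k(y,\cdot),\qquad x,y\in\mathbb R^d .$$

The law of the chain is determined by the *pair density* $F(x,y)=f(x)p(x,y)$. Fix a probability density $K$ on $\mathbb R^d$, put $K_h=h^{-d}K(\cdot/h)$, and let the bandwidth $h=h_n$ satisfy
$$h_n\to0,\qquad nh_n^{2d}\to\infty. \tag{1.1}$$
The usual estimators of $F$, $f$ and $p$ (see Roussas [17]) are
$$F_n^*(x,y)=\frac1n\sum_{i=1}^nK_h(x-X_{i-1})K_h(y-X_i),\quad f_n^*(x)=\int F_n^*(x,y)\,dy,\quad p_n^*(x,y)=\frac{F_n^*(x,y)}{f_n^*(x)}.$$
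Where the quotient is undefined we set $p_n^*(x,\cdot)=K$.

For independent data, Devroye [8] proved that $\|f_n^*-f\|_1$ tends to zero exponentially fast, and Louani [15] found the rate:
$$I_1(\delta)=\inf_{0<a<1-\delta/2}H(a+\delta/2\mid a),\qquad 0<\delta<2. \tag{1.2}$$
Here $H(\cdot\mid\cdot)$ is the relative entropy of two Bernoulli laws. This rate depends neither on $f$ nor on $K$, and $I_1(\delta)\sim\delta^2/2$ as $\delta\to0$.

Lei and Wu [14] extended the theory to chains satisfying H1, and Lei [13] treated reversible chains. As observed in [14, Remark 2.3], the chain of pairs $(X_n,X_{n+1})$ inherits H1. So, under (1.1), [14, Theorem 2.3] gives
$$-I_P(\delta)\le\liminf_n\frac1n\log\mathbb P(\|F_n^*-F\|_1>\delta)\le\limsup_n\frac1n\log\mathbb P(\|F_n^*-F\|_1>\delta)\le-I_P(\delta-), \tag{1.3}$$
where
$$I_P(\delta)=\inf\{J(G):\|G-F\|_1>\delta\},\qquad J(G)=\iint G(x,y)\log\frac{G(x,y)}{g(x)p(x,y)}\,dx\,dy. \tag{1.4}$$
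Here and below, $G$ ranges over the probability densities on $\mathbb R^{2d}$ whose two marginals coincide, and $g$ is their common marginal.

Formula (1.4) is a nonconvex problem in infinite dimension, and its value depends on the unknown chain. We ask: *how large can this rate be, and does the same limit apply to the estimation of $p$?*

The answer does not follow from (1.2) even for independent data, because consecutive pairs overlap. In that case taking a marginal gives $I_P\le I_1$. Separating the even pairs from the odd ones, as in Hoeffding [10, Section 5] and Janson [11], gives $I_P\ge I_1/2$.

We show that both bounds are strict, and we compute the true rate $I_2$ for independent data. We then prove that $I_2$ is the maximum of $I_P$ over $\Theta$, and that no estimator consistent on $\Theta$ exceeds it. On the other hand, in the $L^1$ loss weighted by $f_n^*$, the estimator $p_n^*$ has the larger rate $I_1$ for every $P\in\Theta$.

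The main step is to maximize the spectral radius of the kernel $e^{tV(x,y)}$ over all $0\le V\le1$ with a given mean. Two limiting cases of this problem are classical.

- As $t\to0$, one maximizes the correlation of $V(X_0,X_1)$ and $V(X_1,X_2)$. This was done by Katz [12] for matrices, by Ahlswede and Katona [1] for graphs, and by Gandolfi, Keane and de Valk [9] for two-valued one-dependent processes.
- As $t\to\infty$, one obtains the continuous form of the problem of Brualdi and Hoffman [4].

It is also well known that such problems reduce to staircase patterns, or threshold graphs; see Schwarz [18] and, for generating functions of walks, Belhaj, Bervoets and Deroïan [3]. That reduction leaves an infinite-dimensional family of candidates. We prove that, for every $t$, the indicator of a square $B\times B$ or of its complement is optimal. To our knowledge this result, and the identity (4.4) on which it rests, are new.

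Section 2 contains the statements and Section 3 the preliminary lemmas. The four theorems are proved in Sections 4–7.

## 2. Main results

For a bounded measurable function $V$ of two variables, set
$$S_n(V)=\sum_{i=1}^nV(X_{i-1},X_i),\qquad \Lambda(V)=\lim_n\frac1n\log\mathbb E\,e^{S_n(V)}.$$
A function of one variable is regarded as a function of the first of the two. We write $L_n=\frac1n\sum_{i<n}\delta_{X_i}$ and, throughout, $b=e^t-1$.

For $s\in[0,1]$ and $t\in\mathbb R$, let
$$\lambda(s,t)=\frac{1+bs+\sqrt{(1-bs)^2+4bs^2}}2,\quad\text{the spectral radius of }\begin{pmatrix}se^t&1-s\\ s&1-s\end{pmatrix}. \tag{2.1}$$
For i.i.d. data, $\Lambda(t1_{B\times B})=\log\lambda(\mu(B),t)$. Define
$$\Psi(t)=\max_{0\le s\le1}\{\log\lambda(s,t)-ts^2\},\qquad I_2(\delta)=\sup_{t\ge0}\{t\delta/2-\Psi(t)\}. \tag{2.2}$$
Lemma 3.5 shows that for $t>0$ the maximum is attained only at
$$s_t=\frac{v_t}{b+bv_t-v_t^2},$$
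where $v_t$ is the only root in $(0,b)$ of
$$\Pi(v)=(v+2)(b+bv-v^2)^2-2t(v+1)(b+v^2). \tag{2.3}$$

We begin with the inequality.

**Theorem 2.1.** *Let $(X_n)$ be i.i.d. with law $\mu$ on any measurable space $E$. Let $V:E^2\to[0,1]$ be measurable, and put $a=\mathbb EV(X_0,X_1)$.*

(a) *For all $n\ge1$ and $t\in\mathbb R$,*
$$\mathbb E\,e^{tS_n(V)}\le\Big[\max\big\{\lambda(\sqrt a,t),\ e^t\lambda(\sqrt{1-a},-t)\big\}\Big]^n. \tag{2.4}$$

(b) *For all $n\ge1$ and $t>0$, we have $\mathbb E\,e^{t(S_n(V)-na)}\le e^{n\Psi(t)}$. Consequently*
$$\mathbb P\big(S_n(V)\ge n(a+r)\big)\le e^{-nI_2(2r)},\qquad 0<r<1.$$

(c) *For $t>0$, the equality $\Lambda(tV)-ta=\Psi(t)$ holds if and only if $V=1_{B\times B}$ a.e. for a set $B$ with $\mu(B)=s_t$.*

If $\mu$ has no atoms, the quantity in brackets in (2.4) cannot be lowered for any $a$ or $t$. Indeed, its two terms are the values of $e^{\Lambda(tV)}$ for a square and for the complement of a square.

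The theorem allows us to solve (1.4) for independent data.

**Theorem 2.2.** *Let $(X_n)$ be i.i.d. with any density $f$, assume (1.1), and let $0<\delta<2$.*

(a) *We have*
$$\lim_n\frac1n\log\mathbb P(\|F_n^*-F\|_1>\delta)=-I_P(\delta)=-I_2(\delta).$$

(b) *Let $t>0$ satisfy $\Psi'(t)=\delta/2$. The minimizers of $J$ on $\{\|G-F\|_1\ge\delta\}$ are exactly the densities*
$$G(x,y)=\mathrm{const}\cdot(1+v_t)^{1_B(x)+1_B(y)}\,e^{t1_B(x)1_B(y)}f(x)f(y),\qquad \mu(B)=s_t. \tag{2.5}$$

(c) *We have $\frac12I_1(\delta)<I_2(\delta)<I_1(\delta)$. As $\delta\to0$,*
$$I_2(\delta)\sim\frac{\delta^2}{2c_*},\qquad c_*=\frac{69+11\sqrt{33}}{72}=1.8359\ldots$$

So the cheapest way for $F_n^*$ to be wrong is that the visits to some set $B$ imitate a two-state Markov chain. Since $I_1/2$ is the rate of the estimator built from $n/2$ disjoint pairs, overlapping pairs are strictly better at every level. The local constant $c_*$ can also be deduced from [9] and [14, Theorem 2.4]; the rate at fixed $\delta$ cannot be read off from those results.

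No other chain and no other consistent estimator does better.

**Theorem 2.3.** *For every $P\in\Theta$ and $0<\delta<2$, we have $I_P(\delta)\le I_2(\delta)$. Hence $\max_{P\in\Theta}I_P(\delta)=I_2(\delta)$.*

*Moreover, let $T_n=T_n(X_0,\dots,X_n)\in L^1(\mathbb R^{2d})$ be any estimator such that $\|T_n-F\|_1\to0$ in probability for every chain in $\Theta$. Then, for every $P\in\Theta$,*
$$\liminf_n\frac1n\log\mathbb P(\|T_n-F\|_1>\delta)\ge-I_2(\delta).$$

For the transition density we consider the two losses
$$\rho_n^*=\int f_n^*(x)\,\|p_n^*(x,\cdot)-p(x,\cdot)\|_1\,dx,\qquad \rho(\hat p)=\int f(x)\,\|\hat p(x,\cdot)-p(x,\cdot)\|_1\,dx.$$

**Theorem 2.4.** *Let $P\in\Theta$ and assume (1.1).*

(a) *For $0<\delta<2$,*
$$\lim_n\frac1n\log\mathbb P(\rho_n^*>\delta)=-I_1(\delta).$$

(b) *Let $\hat p_n$ be an estimator based on $X_0,\dots,X_n$ such that $\rho(\hat p_n)\to0$ in probability for every chain in $\Theta$. Then, for $0<\delta<2$,*
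$$\liminf_n\frac1n\log\mathbb P(\rho(\hat p_n)>\delta)\ge-I_1(\delta).$$

(c) *The estimator $p_n^*$ is asymptotically efficient in the Bahadur sense:*
$$\lim_{\delta\to0}\frac1{\delta^2}\limsup_n\frac1n\log\mathbb P(\rho(p_n^*)>\delta)=-\frac12,$$
*and the same holds with $\liminf_n$.*

No continuity of $p$ is needed, and the constants in H1 do not appear in these rates. In terms of local Bahadur slopes, estimating $F$ therefore takes at least $c_*$ times as many observations as estimating $p$, for every chain in $\Theta$.

**Remark 2.1** (Longer blocks). For i.i.d. data and $nh^{kd}\to\infty$, consider the kernel estimator built from overlapping blocks of length $k$. By [14, Theorem 2.4] its local Bahadur slope is $1/(2c_k)$, where $c_k/4$ is the supremum over $A$ of the asymptotic variance of $\sum_i1_A(X_{i+1},\dots,X_{i+k})$. Splitting into disjoint blocks gives $c_k\le k$. In fact
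$$0.892\,k\le c_k\le c_*\lceil k/2\rceil ,$$
and the right side is less than $0.918\,k$ for even $k$.

For the upper bound, let $t\to0$ in Theorem 2.1(b) and use Lemma 3.5(c). This gives $\operatorname{Var}S_n(V)\le nc_*/4$. Now split the sum according to the residue of $i$ modulo $j=\lceil k/2\rceil$. Each part is a sum as in Theorem 2.1, for i.i.d. blocks of length $j$, and Minkowski's inequality gives $c_k\le jc_*$.

For the lower bound take $A=B^k$ with $\mu(B)^k=\alpha=e^{-0.6}$. By convexity,
$$\frac{c_k}4\ge\sum_{|i|<k}(\alpha^{1+|i|/k}-\alpha^2)\ge2k\int_0^1(\alpha^{1+u}-\alpha^2)\,du>0.223\,k.$$
We do not know whether cubes are optimal when $k\ge3$.

## 3. Several lemmas

In Lemmas 3.1–3.3, $P\in\Theta$ is fixed. The first lemma collects what we need from [14].

**Lemma 3.1.** *Let $V$ be bounded and measurable on $\mathbb R^{2d}$.*

(a) *There is a function $\phi$ with $1\le\phi\le C$ such that*
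$$q_V(x,y)=e^{V(x,y)-\Lambda(V)}\frac{\phi(y)}{\phi(x)}\,p(x,y)$$
*is a transition density. The constant $C$ depends only on $P$ and on a bound for $|V|$. Moreover,*
$$|\log\mathbb E\,e^{S_n(V)}-n\Lambda(V)|\le\log C. \tag{3.1}$$

(b) *Let $G_V$ be the stationary pair density of $q_V$. Then*
$$J(G)\ge\iint VG-\Lambda(V),\quad\text{with equality if and only if }G=G_V. \tag{3.2}$$

(c) *The convex function $t\mapsto\Lambda(tV)$ has derivative $\iint VG_{tV}$.*

**Proof.** Apply [14, Lemma 3.1] to the chain of pairs. It gives a function $\tilde\phi$ with $1\le\tilde\phi\le C$ and
$$e^{V(x,y)}\int\tilde\phi(y,z)P(y,dz)=e^{\Lambda(V)}\tilde\phi(x,y).$$
Take $\phi(y)=\int\tilde\phi(y,z)P(y,dz)$. Then $q_V$ is a transition density. Hence $\mathbb E[e^{S_n(V)-n\Lambda(V)}\phi(X_n)/\phi(X_0)]=1$, which gives (3.1).

The density $q_V$ lies between two positive multiples of $p$, so it satisfies H1 and has a unique invariant law. Since the marginals of $G$ coincide, the difference between the two sides of (3.2) is $\iint G\log(G/(gq_V))$. This proves (b).

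Differentiability in (c) is [14, Lemma 3.3(a)], and (3.2) identifies the tangent line. □

The next lemma is Bahadur's change of measure argument [2].

**Lemma 3.2.** *Let $q$ be a transition density with $C^{-1}p\le q\le Cp$. Then its kernel $Q$ belongs to $\Theta$, and its invariant density $g$ lies between two positive multiples of $f$. Let $G=gq$, and let $\mathbb Q$ be the law of the corresponding stationary chain. If $\Omega_n\in\sigma(X_0,\dots,X_n)$ and $\mathbb Q(\Omega_n)\to1$, then*
$$\liminf_n\frac1n\log\mathbb P(\Omega_n)\ge-J(G).$$

**Proof.** It is clear that $Q$ satisfies H1. Integrating H1 against $\mu$ in either variable gives
$$P^l(x,\cdot)\le M\mu,\qquad \bar P(x,\cdot):=\frac1N\sum_{k=1}^NP^k(x,\cdot)\ge\frac\mu M. \tag{3.3}$$
The same bounds hold for $Q$, with the same $\mu$ and other constants. Integrating them against $g$ compares $g$ with $f$.

By the ergodic theorem, $\frac1n\log(d\mathbb Q/d\mathbb P)$, computed on $\sigma(X_0,\dots,X_n)$, tends to $J(G)$ $\mathbb Q$-a.s. So $\mathbb P(\Omega_n)\ge(1-o(1))e^{-n(J(G)+\varepsilon)}$ for every $\varepsilon>0$. □

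**Lemma 3.3.** (a) *Given $\varepsilon,L,C_0>0$, there are $\gamma,C>0$ such that, for all $n$ and all $W:\mathbb R^d\to[0,C_0]$ with $\mu(W)\le\gamma$,*
$$\mathbb P(L_n(W)>\varepsilon)\le Ce^{-nL}.$$

(b) *There is $C_1\ge1$ such that $\Lambda(-tW)\le-t(1-C_1t)\mu(W)$ for all $t\in[0,1]$ and all $W:\mathbb R^d\to[0,1]$.*

**Proof.** (a) Put $t=(L+1)/\varepsilon$. By [14, Lemma 3.3(b)], $\Lambda$ is continuous under bounded convergence in $\mu$-measure. So $\Lambda(tW)\le1$ when $\gamma$ is small enough. Now apply Markov's inequality and (3.1).

(b) Let $\phi$ correspond to $V=-tW$ in Lemma 3.1. Then $P\phi=e^{\Lambda(V)+tW}\phi$ and $|\Lambda(V)|\le t$. Hence $\|P\phi-\phi\|_\infty=O(t)$, and so $\|\bar P\phi-\phi\|_\infty=O(t)$, uniformly in $W$. By (3.3), $\bar P$ contracts oscillations by the factor $1-1/M$. Therefore $\sup\phi-\inf\phi\le C_1t$.

Integrating the equation for $\phi$ against $\mu$ and using Jensen's inequality, we get
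$$-\Lambda(V)=\log\frac{\mu(e^{tW}\phi)}{\mu(\phi)}\ge t\,\frac{\mu(W\phi)}{\mu(\phi)}\ge t(1-C_1t)\mu(W).\qquad\square$$

The following is a form of the counting argument used in [8,14,15]. For a Borel set $A\subset\mathbb R^{2d}$, put
$$U_A(x',y')=\iint_AK_h(x-x')K_h(y-y')\,dx\,dy .$$

**Lemma 3.4.** *Assume (1.1), and fix $\varepsilon>0$ and a cube $E_0\subset\mathbb R^d$. There is a family $\mathcal W_n$ of $e^{o(n)}$ functions with values in $[0,1]$ such that, for every $A$, some $W\in\mathcal W_n$ satisfies*
$$|U_A-W|(x,y)\le\varepsilon+1_{E_0^c}(x)+1_{E_0^c}(y).$$
*The analogous statement holds in one variable for $U_D(x')=\int_DK_h(x-x')\,dx$, $D\subset\mathbb R^d$.*

**Proof.** Translations are continuous in $L^1$. So $E_0\times E_0$ can be cut into $O(h^{-2d})=o(n)$ cubes on each of which every $U_A$ oscillates by at most $\varepsilon/2$. Take all functions that are constant on these cubes, have values in $[0,1]\cap\frac\varepsilon2\mathbb Z$, and vanish elsewhere. The proof in one variable is the same. □

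**Lemma 3.5.** *Let $t>0$.*

(a) *Let $0\le u\le t$. If $z>0$ and $s\in[0,1]$ are defined by*
$$zs=1-e^{-u},\qquad z(1-s)=e^t-e^u, \tag{3.4}$$
*then $\lambda(s,t)=b/z$, with eigenvector $(e^u,1)$. If instead they are defined by*
$$zs=e^u-1,\qquad z(1-s)=e^{-u}-e^{-t}, \tag{3.5}$$
*then $e^t\lambda(s,-t)=b/z$.*

(b) *In (3.4), $s$ increases from $0$ to $1$ as $u$ goes from $0$ to $t$. The polynomial $\Pi$ has exactly one root $v_t$ in $(0,b)$. The maximum in (2.2) is positive and is attained only at $s_t$, which corresponds to $u_t=\log(1+v_t)$.*

(c) *$\Psi$ is convex on $[0,\infty)$ and smooth on $(0,\infty)$, with*
$$\Psi'(t)=(\partial_t\log\lambda)(s_t,t)-s_t^2.$$
*As $t\to0$, $\Psi(t)=c_*t^2/8+O(t^3)$. The derivative $\Psi'$ takes every value in $(0,1)$, and $I_2$ is finite and continuous on $(0,2)$.*

(d) *Let $\Psi_1(t)=\max_{0\le a\le1}\{\log(1+ba)-ta\}$. For $0<\delta<2$,*
$$I_1(\delta)=\max_{t>0}\{t\delta/2-\Psi_1(t)\},$$
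*and $I_1$ is continuous on $(0,2)$.*

**Proof.** (a) Under (3.4), the matrix in (2.1) maps $(e^u,1)$ to $(b/z)(e^u,1)$. Under (3.5), the matrix with $-t$ in place of $t$ maps $(e^{-u},1)$ to $e^{-t}(b/z)(e^{-u},1)$. A positive eigenvector of a nonnegative matrix belongs to its spectral radius.

(b) Put $v=e^u-1\in[0,b]$ and $\omega=b+bv-v^2$. Then (3.4) gives $s=v/\omega$ and $\lambda=b(1+v)/\omega$. Differentiating,
$$\frac{ds}{dv}=\frac{b+v^2}{\omega^2}>0,\qquad \frac d{dv}(\log\lambda-ts^2)=\frac{v\,\Pi(v)}{(1+v)\omega^3}.$$
The quadratic $\omega$ has a root $v_-\in(-1,0)$, and
$$\Pi(-1)=1,\quad \Pi(v_-)<0,\quad \Pi(0)=2b(b-t)>0,\quad \Pi(b)=b(e^{2t}-1-2te^{2t})<0.$$
Thus the monic quintic $\Pi$ has alternating signs at $-\infty,-1,v_-,0,b,+\infty$. It has five simple roots, exactly one of which lies in $(0,b)$. The function $\log\lambda-ts^2$ vanishes at $v=0$, increases strictly up to that root, and then decreases strictly.

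(c) $\Psi$ is a maximum of convex functions. The simple root $v_t$ is smooth in $t$, which gives the smoothness of $\Psi$ and the formula for $\Psi'$. Uniformly in $s$,
$$\log\lambda(s,t)=ts^2+\tfrac12t^2(s^2+2s^3-3s^4)+O(t^3).$$
The maximum of $s^2+2s^3-3s^4$ on $[0,1]$ is $c_*/4$, attained at $s=(3+\sqrt{33})/12$. Finally, $se^t\le\lambda(s,t)\le e^t$ shows that $\Psi(t)/t\to1$ as $t\to\infty$. The remaining claims follow by convexity.

(d) The function $t(a+\delta/2)-\log(1+ba)$ is convex in $a\in[0,1]$ and concave in $t\ge0$. The minimax theorem identifies its saddle value with (1.2). The supremum is attained at some $t>0$, because $\Psi_1(t)\le t^2/8$ and $\Psi_1(t)/t\to1$ as $t\to\infty$. Continuity follows from convexity. □

## 4. Proof of Theorem 2.1

Replacing $(V,t)$ by $(1-V,-t)$ leaves (2.4) unchanged, and the cases $t=0$ and $a\in\{0,1\}$ are trivial. So we fix $t>0$ and assume $0<a<1$.

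**Step 1** (*Reduction to threshold matrices*). Let $\mathcal K$ be the operator on complex $L^2(\mu)$ with kernel $1+bV$. Let
$$w=\sup_{\|\varphi\|_2=1}|\langle\varphi,\mathcal K\varphi\rangle|$$
be its numerical radius. Berger's power inequality (see [16]) states that the numerical radius of $\mathcal K^n$ is at most $w^n$. Since $e^{tV}\le1+bV$,
$$\mathbb E\,e^{tS_n(V)}\le\langle1,\mathcal K^n1\rangle\le w^n. \tag{4.1}$$

The kernel is nonnegative, so $w$ is the largest eigenvalue of the compact self-adjoint operator $(\mathcal K+\mathcal K^*)/2$. It has a normalized eigenfunction $\varphi\ge0$. Because the kernel takes values in $[1,e^t]$, the function $\varphi$ lies between two positive constants. We have
$$w=\mu(\varphi)^2+b\iint V\,\varphi\otimes\varphi\,d\mu^{\otimes2}.$$

Let $\varphi^\downarrow$ be the nonincreasing function on $[0,1]$ with the same law as $\varphi$. Choose step functions $\varphi^{(m)}\to\varphi^\downarrow$ in $L^2[0,1]$, where $\varphi^{(m)}$ takes values $\varphi_1>\dots>\varphi_m>0$ on $m$ intervals of equal length. Let $\kappa_m$ be the largest number for which the matrix
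$$\mathbf A_{ij}=1\{\varphi_i\varphi_j\ge\kappa_m\}$$
has a proportion $a_m\ge a$ of ones. At most $m$ of the products are equal to $\kappa_m$, so $a_m\le a+1/m$. Then
$$\begin{aligned}\iint V\,\varphi\otimes\varphi\,d\mu^{\otimes2}&\le\kappa_ma+\iint(\varphi^\downarrow\otimes\varphi^\downarrow-\kappa_m)^+\\&\le\kappa_ma_m+\iint(\varphi^{(m)}\otimes\varphi^{(m)}-\kappa_m)^++o(1)\\&=\frac1{m^2}\sum_{i,j}\mathbf A_{ij}\varphi_i\varphi_j+o(1).\end{aligned} \tag{4.2}$$
Let $\lambda_m$ be the largest eigenvalue of $(\mathbf 1\mathbf 1^\top+b\mathbf A)/m$. By (4.2) and the Rayleigh principle,
$$w\le\liminf_m\lambda_m,\qquad a_m\to a. \tag{4.3}$$

Every principal submatrix of $\mathbf A$ has a row of ones or a row of zeros. Indeed, if the product of its largest and smallest $\varphi_i$ is at least $\kappa_m$, the row of the largest consists of ones. Otherwise the row of the smallest vanishes.

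Removing such rows one at a time, we can relabel the indices so that each $j$ is either *full*, meaning $\mathbf A_{ij}=1$ for all $i\le j$, or *empty*, meaning $\mathbf A_{ij}=0$ for all $i\le j$. This is the usual construction of a threshold graph [5].

**Step 2** (*Encoding the matrix by a path*). Put $z=b/\lambda_m$ and $\varepsilon=z/m$. By the Perron–Frobenius theorem, $\varepsilon\mathbf A$ and its principal submatrices have spectral radius less than $1$. Let $\mathbf A_j$ be the leading $j\times j$ submatrix, and set
$$y_0=1,\qquad y_j=1+\varepsilon\,\mathbf 1^\top(\mathrm{Id}-\varepsilon\mathbf A_j)^{-1}\mathbf 1.$$
The Perron vector $\chi$ for $\lambda_m$ satisfies $(\mathrm{Id}-\varepsilon\mathbf A)\chi=(m\lambda_m)^{-1}(\mathbf 1^\top\chi)\mathbf 1$. Hence $\mathbf 1^\top(\mathrm{Id}-\varepsilon\mathbf A)^{-1}\mathbf 1=m\lambda_m$, and so $y_m=1+b=e^t$.

We claim that
$$y_j-y_{j-1}=\varepsilon\quad\text{if $j$ is empty},\qquad \frac1{y_{j-1}}-\frac1{y_j}=\varepsilon\quad\text{if $j$ is full}.$$
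These are versions of the classical rules for walk generating functions under unions and joins [6]. The first is immediate. For the second, let $\psi=(\mathrm{Id}-\varepsilon\mathbf A_j)^{-1}\mathbf 1$. The last equation of this system reads $\psi_j=y_j$. The other equations show that the first $j-1$ coordinates of $\psi$ form the vector $(1+\varepsilon y_j)(\mathrm{Id}-\varepsilon\mathbf A_{j-1})^{-1}\mathbf 1$. Summing the coordinates gives $y_j=(1+\varepsilon y_j)y_{j-1}$, as claimed.

The points $\tau_j=\log y_j$ therefore increase from $0$ to $t$. Let $\Sigma$ be the union of the intervals $(\tau_{j-1},\tau_j)$ over the full indices $j$, and put
$$\xi(\tau)=\int_0^\tau\big(e^{-\sigma}1_\Sigma(\sigma)+e^{\sigma}1_{\Sigma^c}(\sigma)\big)\,d\sigma,\qquad \Delta(\tau)=\sinh\tau-\xi(\tau).$$
By the claim, $\xi(\tau_j)=j\varepsilon$, and in particular $\xi(t)=z$. A full index $j$ contributes $j^2-(j-1)^2$ ones to $\mathbf A$, so
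$$a_mz^2=\int_\Sigma2\xi\xi'\,d\tau.$$
Also, $\Delta'=\sinh\tau$ on $\Sigma$ and $\Delta'=-\sinh\tau$ off $\Sigma$.

Substituting $\xi'=e^{-\tau}$ on $\Sigma$ and $\xi'=e^{\tau}$ off $\Sigma$, we find in both cases that
$$2\xi\xi'1_\Sigma+\Big(\frac{\xi^2}{e^{2\tau}-1}\Big)'=\frac\xi{\sinh\tau}-\frac{\xi^2}{2\sinh^2\tau}=\frac12\Big(1-\frac{\Delta^2}{\sinh^2\tau}\Big). \tag{4.4}$$

Let $\mathcal D$ be the set of Lipschitz functions $\Delta$ on $[0,t]$ with $\Delta(0)=0$ and $|\Delta'(\tau)|\le\sinh\tau$ a.e. For $\Delta\in\mathcal D$ define
$$z(\Delta)=\sinh t-\Delta(t)>0,\qquad R(\Delta)=\int_0^t\frac{\Delta(\tau)^2}{\sinh^2\tau}\,d\tau,\qquad a(\Delta)=\frac{t-R(\Delta)}{2z(\Delta)^2}-\frac1{e^{2t}-1}.$$
Write $\Delta^{(m)}$ for the path that we have built from $\mathbf A$. Integrating (4.4) over $(0,t)$ gives
$$\lambda_m=\frac b{z(\Delta^{(m)})},\qquad a_m=a(\Delta^{(m)}). \tag{4.5}$$
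Thus the eigenvalue depends only on the endpoint of the path. For a given endpoint, the proportion of ones decreases as $|\Delta|$ increases.

Identity (4.4) holds for every measurable $\Sigma\subset[0,t]$. Two choices matter. In both we put $s=\xi(u)/\xi(t)$ and apply Lemma 3.5(a):
$$\begin{aligned}\Sigma=(0,u):&\qquad a(\Delta)=s^2,&&b/z(\Delta)=\lambda(s,t);\\ \Sigma=(u,t):&\qquad a(\Delta)=1-s^2,&&b/z(\Delta)=e^t\lambda(s,-t).\end{aligned} \tag{4.6}$$

**Step 3** (*Proof of (a)*). Let $\Delta\in\mathcal D$, and write $|\Delta(t)|=\eta(\cosh t-1)$ with $0\le\eta\le1$. Integrating the bound on $\Delta'$ from both ends of the interval gives
$$|\Delta(\tau)|\le\Delta_\eta(\tau):=\min\{\cosh\tau-1,\ \eta(\cosh t-1)+\cosh t-\cosh\tau\}. \tag{4.7}$$
The paths $\Delta_\eta$ and $-\Delta_\eta$ are of the first and second types in (4.6). One of them, say $\tilde\Delta$, has the same endpoint as $\Delta$. By (4.7),
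$$z(\tilde\Delta)=z(\Delta),\qquad a(\tilde\Delta)\le a(\Delta). \tag{4.8}$$

The number $\lambda(s,t)$ is the spectral radius of the kernel $1+b1_{[0,s]^2}$ on $[0,1]$, so it is nondecreasing in $s$. Similarly, $e^t\lambda(s,-t)$ is nonincreasing in $s$. Applying (4.8) to $\Delta^{(m)}$ and using (4.5) and (4.6), we obtain
$$\lambda_m\le\max\{\lambda(\sqrt{a_m},t),\ e^t\lambda(\sqrt{1-a_m},-t)\}.$$
Together with (4.1) and (4.3), this proves (a).

**Step 4** (*Proof of (b)*). For $\Delta\in\mathcal D$, with $z=z(\Delta)$ and $R=R(\Delta)$, put
$$\Gamma(\Delta)=\log\frac bz-t\,a(\Delta)=\log b+\frac t{e^{2t}-1}-\log z-\frac{t(t-R)}{2z^2}.$$
The set $\mathcal D$ is compact for uniform convergence, and $\Gamma$ is continuous on it by dominated convergence. We show that its maximum is $\Psi(t)$, and that the only maximizer is the path $\Delta_*$ given by $\Sigma=(0,u_t)$.

By (4.6), $\Gamma(\Delta_*)=\Psi(t)>0$. For a fixed endpoint, $\Gamma$ is strictly increasing in $R$. So a maximizer satisfies $|\Delta|=\Delta_\eta$. Since $\Delta_\eta>0$ on $(0,t)$, it equals $\Delta_\eta$ or $-\Delta_\eta$.

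The value $\eta=1$ is excluded because $\Gamma(\pm\Delta_1)=0$.

The value $\eta=0$ is excluded as well. We have $\Gamma(-\Delta_0)=\Gamma(\Delta_0)$, and at $\Delta_0$ we have $z^2=\sinh^2t>t(t-R)$, so $\partial\Gamma/\partial z<0$ there. Passing to $\Delta_\eta$ with small $\eta>0$ lowers $z$ and raises $R$, and hence raises $\Gamma$.

Now let $0<\eta<1$. Put
$$z_\pm=z(\pm\Delta_\eta)=\sinh t\mp\eta(\cosh t-1),\qquad \theta=\log(z_-/z_+)\in(0,t).$$
The two paths have the same $R$, so
$$\Gamma(\Delta_\eta)-\Gamma(-\Delta_\eta)=\theta-\frac{t(t-R)\sinh\theta}{z_+z_-}. \tag{4.9}$$
Since $\Delta_\eta(\tau)\ge\eta(\cosh\tau-1)$, we have $R\ge\eta^2(t-2\tanh(t/2))$. Therefore
$$(t-R)\sinh t\le(1-\eta^2)\sinh^2t+2\eta^2(\cosh t-1)=z_+z_-.$$
So (4.9) is at least $\theta-t\sinh\theta/\sinh t$, which is positive.

Every maximizer is therefore of the first type in (4.6), and Lemma 3.5(b) identifies it as $\Delta_*$. By (4.3) and (4.5),
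$$\log w-ta\le\liminf_m\Gamma(\Delta^{(m)})\le\Psi(t). \tag{4.10}$$
Part (b) follows from (4.1) and Markov's inequality.

**Step 5** (*Proof of (c)*). A square with $\mu(B)=s_t$ gives equality by definition. Conversely, suppose $\Lambda(tV)-ta=\Psi(t)$. By (4.1) and (4.10), $\log w-ta=\Psi(t)$ and $\Gamma(\Delta^{(m)})\to\Psi(t)$. Step 4 then gives $\Delta^{(m)}\to\Delta_*$ uniformly. In particular $a=s_t^2$ and $w=\lambda(s_t,t)$.

Convergence at the two points $u_t$ and $t$ shows that the sets $\Sigma$ converge in measure to $(0,u_t)$. Each interval $(\tau_{j-1},\tau_j)$ has length at least $e^{-t}z/m$, and $z\ge1-e^{-t}$. Hence, apart from $o(m)$ exceptional indices, every full index precedes every empty one. So $\mathbf A$ differs in $o(m^2)$ entries from the indicator that both indices are full.

The full indices are those with $\mathbf A_{jj}=1$, and in the original order they form an initial segment. Viewed as a step function on $[0,1]^2$ in that order, $\mathbf A$ therefore converges in $L^2$ to $1_{[0,s_t]^2}$.

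By (4.2), the Rayleigh quotient of $\varphi^\downarrow$ for the kernel $1+b1_{[0,s_t]^2}$ is at least $w=\lambda(s_t,t)$. So it equals $w$, and $\varphi^\downarrow$ is the Perron eigenfunction of that kernel. By Lemma 3.5(a), $\varphi$ is a multiple of $e^{u_t1_B}$ for a set $B$ with $\mu(B)=s_t$. It follows that
$$\iint(V-1_{B\times B})\,\varphi\otimes\varphi\,d\mu^{\otimes2}=0,\qquad \iint(V-1_{B\times B})\,d\mu^{\otimes2}=0.$$
The function $\varphi\otimes\varphi$ is constant on $B\times B$ and strictly smaller elsewhere. Since $0\le V\le1$, this forces $V=1_{B\times B}$ a.e. □

## 5. Proof of Theorem 2.2

### 5.1. Proof of parts (a) and (b)

By Lemma 3.5(c) there is $t>0$ with $\Psi'(t)=\delta/2$, and then $I_2(\delta)=t\delta/2-\Psi(t)$.

Suppose $\|G-F\|_1\ge\delta$. Put $A=\{G>F\}$ and $a=\iint_AF$, so that $\iint_AG\ge a+\delta/2$. By (3.2) and Theorem 2.1(b),
$$J(G)\ge t(a+\delta/2)-\Lambda(t1_A)\ge t\delta/2-\Psi(t)=I_2(\delta).$$
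If equality holds, Theorem 2.1(c) shows that $A=B\times B$ up to a $\mu^{\otimes2}$-null set, with $\mu(B)=s_t$. Then (3.2) gives $G=G_{t1_{B\times B}}$. The symmetric kernel $e^{t1_{B\times B}}$ has the eigenfunction $(1+v_t)^{1_B}$, so this density is (2.5).

Conversely, let $G$ be given by (2.5). By Lemmas 3.1(c) and 3.5(c),
$$\iint_{B\times B}(G-F)=\Psi'(t)=\delta/2.$$
Hence $\|G-F\|_1\ge\delta$, and the equality case of (3.2) gives $J(G)=I_2(\delta)$. This proves (b).

We have shown that $\min\{J(G):\|G-F\|_1\ge\delta\}=I_2(\delta)$ for all $\delta\in(0,2)$. Since $I_2$ is continuous, $I_P(\delta)=I_P(\delta-)=I_2(\delta)$. Part (a) now follows from (1.3).

### 5.2. Proof of part (c)

For $t>0$ we have
$$\Psi_1(t)<\Psi(t)<\tfrac12\Psi_1(2t). \tag{5.1}$$
For the first inequality take $V(x,y)=1_D(x)$, where $\mu(D)\in(0,1)$ attains the maximum defining $\Psi_1(t)$. This is not the indicator of a square, so Theorem 2.1(b),(c) applies.

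For the second, note that when $s=s_t$ the matrix in (2.1) has two nonzero real eigenvalues. The sum of their squares is $1+(e^{2t}-1)s_t^2$, so this number exceeds $\lambda(s_t,t)^2$.

The suprema defining $I_1(\delta)$ and $I_2(\delta)$ are attained at positive values of $t$. So (5.1) gives $I_1(\delta)/2<I_2(\delta)<I_1(\delta)$. The behaviour as $\delta\to0$ follows from the convexity of $\Psi$ and its expansion in Lemma 3.5(c). □

## 6. Proof of Theorem 2.3

The idea is that any chain in $\Theta$ visits a finely striped set in an almost independent way. The extremal square can therefore be reproduced inside every chain.

Fix $r\in(\delta/2,1)$. Choose $t_0>0$ with $\Psi'(t_0)=r$, and put $s=s_{t_0}$. The concave function
$$\Phi(t)=t(r+s^2)-\log\lambda(s,t)$$
has its maximum $I_2(2r)$ at $t_0$. The number $r+s^2$ is the mass of $B\times B$ under a density of the form (2.5), so it is less than $1$. Since $\lambda(s,t)\ge se^t$, we get $\Phi(t)\to-\infty$ as $t\to\infty$.

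Let $B_j$ be the set of $x\in\mathbb R^d$ for which the fractional part of $jx_1$ is less than $s$, and let $V_j=1_{B_j\times B_j}$. For fixed $n$, the vector $(X_0,\dots,X_n)$ has a density. By the Riemann–Lebesgue lemma, the $n+1$ corresponding fractional parts converge in law, as $j\to\infty$, to independent uniform variables. Hence $(1_{B_j}(X_i))_{0\le i\le n}$ converges in law to an i.i.d. Bernoulli$(s)$ vector.

The constant in (3.1) does not depend on $j$. Letting first $j\to\infty$ and then $n\to\infty$, we obtain
$$\Lambda(tV_j)\to\log\lambda(s,t)\quad(t\in\mathbb R),\qquad \iint V_jF\to s^2.$$
So the concave functions
$$\Phi_j(t)=t\Big(r+\iint V_jF\Big)-\Lambda(tV_j)$$
converge to $\Phi$ locally uniformly. We have $\Phi_j'(0)=r>0$. For large $j$, $\Phi_j$ therefore attains its maximum at some $t_j>0$, and $\Phi_j(t_j)\to I_2(2r)$.

Put $G_j=G_{t_jV_j}$. Since $\Phi_j'(t_j)=0$, Lemma 3.1 gives
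$$\iint V_j(G_j-F)=r,\qquad J(G_j)=\Phi_j(t_j).$$
In particular $\|G_j-F\|_1\ge2r>\delta$, so $I_P(\delta)\le\Phi_j(t_j)$.

The chain with pair density $G_j$ belongs to $\Theta$. Under its law, $T_n\to G_j$ in probability, so the event $\{\|T_n-F\|_1>\delta\}$ has probability tending to one. By Lemma 3.2,
$$\liminf_n\frac1n\log\mathbb P(\|T_n-F\|_1>\delta)\ge-\Phi_j(t_j).$$
Let $j\to\infty$ and then $r\downarrow\delta/2$ in both conclusions. The maximum over $\Theta$ is attained by Theorem 2.2(a). □

## 7. Proof of Theorem 2.4

### 7.1. The lower bounds

Fix $r\in(\delta/2,1)$ and $a\in(0,1-r)$. Let $\kappa(x)$ be the smallest $a$-quantile of the first coordinate under $P(x,\cdot)$, and set
$$q(x,y)=p(x,y)\Big(\frac{a+r}a1_{\{y_1\le\kappa(x)\}}+\frac{1-a-r}{1-a}1_{\{y_1>\kappa(x)\}}\Big).$$
This is a transition density as in Lemma 3.2, whose notation we use. It satisfies
$$\|q(x,\cdot)-p(x,\cdot)\|_1=2r\quad\text{for all }x,\qquad J(G)=H(a+r\mid a).$$

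By [14, Corollary 3.6], applied to the chain of pairs, $\|F_n^*-G\|_1\to0$ in $\mathbb Q$-probability. Hence, in $\mathbb Q$-probability,
$$\rho_n^*=\|F_n^*-f_n^*p\|_1\to\|G-gp\|_1=2r>\delta.$$
If $\hat p_n$ is as in (b), then $\int g(x)\|\hat p_n(x,\cdot)-q(x,\cdot)\|_1\,dx\to0$ in $\mathbb Q$-probability. Since $f\le Cg$, this gives $\rho(\hat p_n)\to2r$.

Apply Lemma 3.2, optimize over $a$, and let $r\downarrow\delta/2$. This proves (b) and the lower bound in (a).

For every chain in $\Theta$ we have
$$\rho(p_n^*)\le\rho_n^*+2\|f_n^*-f\|_1\le4\|F_n^*-F\|_1.$$
So (b) applies to $p_n^*$. Since $I_1(\delta)\sim\delta^2/2$, the lower bound in (c) follows.

### 7.2. The upper bound in (a)

For $W:\mathbb R^{2d}\to[0,1]$, put
$$Z_n(W)=\frac1n\sum_{i=1}^n\Big(W(X_{i-1},X_i)-\int W(X_{i-1},y)P(X_{i-1},dy)\Big).$$
Since $e^{tW}\le1+bW$, the conditional moment generating function of each summand, given the past, is at most $e^{\Psi_1(t)}$. By Lemma 3.5(d),
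$$\mathbb P(Z_n(W)\ge r)\le e^{-nI_1(2r)},\qquad 0<r<1. \tag{7.1}$$

Now write
$$F_n^*(x,y)-f_n^*(x)p(x,y)=\frac1n\sum_{i=1}^nK_h(x-X_{i-1})\big[K_h(y-X_i)-p(x,y)\big].$$
In the $i$th term replace $p(x,\cdot)$ by $K_h*p(X_{i-1},\cdot)$. The resulting function has total integral zero, and its integral over a set $A$ is $Z_n(U_A)$. Therefore
$$\rho_n^*\le2\sup_AZ_n(U_A)+L_n(\beta_h),$$
where
$$\beta_h(x')=\int K_h(x-x')\,\|p(x,\cdot)-K_h*p(x',\cdot)\|_1\,dx\le2.$$

We have
$$\beta_h(x')\le\int K(u)\,\|p(x'+hu,\cdot)-p(x',\cdot)\|_1\,du+\|p(x',\cdot)-K_h*p(x',\cdot)\|_1.$$
The second term tends to zero for every $x'$. The first tends to zero in $L^1_{\rm loc}(dx')$, by continuity of translations and dominated convergence in $u$. Hence $\mu(\beta_h)\to0$.

Fix $\varepsilon\in(0,\delta/8)$ and a cube $E_0$. By Lemma 3.4,
$$\frac{\rho_n^*}2\le\max_{W\in\mathcal W_n}Z_n(W)+2\varepsilon+\frac1n+L_n\big(\beta_h+3\cdot1_{E_0^c}+P1_{E_0^c}\big).$$
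By Lemma 3.3(a), we can choose $E_0$ so large that, for large $n$, the last term exceeds $\varepsilon$ with probability at most $Ce^{-nI_1(\delta)}$. Since $|\mathcal W_n|=e^{o(n)}$, a union bound and (7.1) give
$$\limsup_n\frac1n\log\mathbb P(\rho_n^*>\delta)\le-I_1(\delta-8\varepsilon).$$
Letting $\varepsilon\to0$ completes the proof of (a).

### 7.3. The upper bound in (c)

It remains to control the region that the chain has visited too rarely. Fix $\eta\in(0,1/3)$ and $\delta\in(0,1)$, and put
$$\alpha=\eta\delta,\qquad D_n=\{x:f_n^*(x)<(1-\eta)f(x)\}.$$
Then $(1-\eta)\rho(p_n^*)\le\rho_n^*+2\mu(D_n)$, so
$$\{\rho(p_n^*)>\delta\}\subset\{\rho_n^*>(1-3\eta)\delta\}\cup\{\mu(D_n)>\alpha\}. \tag{7.2}$$
On the last event there is a set $D\subset D_n$ with $\mu(D)=\alpha$. It satisfies
$$L_n(U_D)=\int_Df_n^*\le(1-\eta)\alpha,\qquad \mu(U_D)\ge\alpha-\|K_h*f-f\|_1.$$

Let $\varepsilon=\eta\alpha/12$. By Lemma 3.3(a), choose $E_0$ with $\mu(E_0^c)\le\varepsilon$ and $\mathbb P(L_n(E_0^c)>\varepsilon)\le Ce^{-n}$. Take $n$ large enough that $\|K_h*f-f\|_1\le\varepsilon$. If $\mu(D_n)>\alpha$ and $L_n(E_0^c)\le\varepsilon$, then one of the $e^{o(n)}$ functions of one variable from Lemma 3.4 satisfies
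$$\mu(W)\ge(1-\eta/4)\alpha,\qquad L_n(W)\le(1-3\eta/4)\alpha.$$

Fix a function $W$ satisfying the first of these inequalities. Apply (3.1) and Lemma 3.3(b) with $t=\eta/(4C_1)$. The probability of the second inequality is at most
$$C\exp\Big(nt\alpha\big[1-\tfrac{3\eta}4-(1-\tfrac\eta4)^2\big]\Big)\le C\exp\Big(-\frac{n\eta^3\delta}{16C_1}\Big).$$
Combining this with (7.2) and part (a), we obtain
$$\limsup_n\frac1n\log\mathbb P(\rho(p_n^*)>\delta)\le-\min\Big\{I_1\big((1-3\eta)\delta\big),\ \frac{\eta^3\delta}{16C_1}\Big\}.$$
The second term is linear in $\delta$, so the first is the smaller one when $\delta$ is small. Divide by $\delta^2$, let $\delta\to0$, and then let $\eta\to0$. □
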